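# Reconstruction of a Matrix of Unknown Rank in Gaussian Noise with Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely an estimate of an $m\times n$ matrix observed in Gaussian noise can approach the orthogonally invariant oracle, which chooses its singular values with knowledge of the signal. First we show that, given the unordered oracle coefficients, the problem reduces to one about repelling points on a line. Then we bound the local density of these points at all scales. From these bounds we construct a method whose expected loss exceeds that of the oracle by at most a constant times $\sigma^2r^{2/3}(m\wedge n)^{1/3}$ for every signal of rank at most $r$. The method does not use $r$, and nothing is assumed about the dimensions or the singular values of the signal. Finally we show that no method achieves a smaller order, even when $r$ is known.

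## 1 Introduction

Noisy data matrices are commonly cleaned by shrinking their singular values. The best shrinkage depends on the signal, and it is natural to ask how much is lost by learning it from the data. We answer this question for the model
$$Y=A+\sigma W,\qquad W_{ij}\ \text{i.i.d. }N(0,1),$$
where $A$ is an unknown real $m\times n$ matrix and $\sigma$ is known. Transposing if necessary, we take $m\le n$ and put $\nu=n-m$. A reconstruction scheme is a measurable map $g:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$, and its loss is $\|g(Y)-A\|_F^2$.

### 1.1 Singular Value Shrinkage and the Oracle

Let $Y=\sum_{j=1}^m s_ju_jv_j'$ be the singular value decomposition, with $s_1>\dots>s_m>0$. Shabalin and Nobel (2010) showed that every orthogonally invariant scheme has the form $\sum\hat c_ju_jv_j'$. The best matrix of this form is their oracle
$$G^*=\sum_{j=1}^m c_ju_jv_j',\qquad c_j=u_j'Av_j .$$
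The regret of a scheme is
$$\operatorname{Reg}(g,A)=\mathbb E\|g(Y)-A\|_F^2-\mathbb E\|G^*-A\|_F^2 .$$
For an invariant scheme it equals $\sum_{j\le m}\mathbb E(\hat c_j-c_j)^2$.

Shabalin and Nobel found the limits of the singular values and vectors of $Y$ for signals of fixed rank and fixed, distinct, normalized singular values, with $m/n$ converging. For $\sigma=1$, their resulting RMT scheme discards the singular values below $s_+=\sqrt m+\sqrt n$ and applies to the others the function
$$f_*(z)=\big(z^2-2(m+n)+\nu^2/z^2\big)^{1/2}.$$
Their simulations place it close to the oracle. The fixed-rank theory was also developed by Perry (2009), Nadakuditi (2014), and Gavish and Donoho (2017).

For rank proportional to the dimension, limiting formulas for the optimal shrinkage were derived by Bun et al. (2016), Troiani et al. (2022), and Pourkamali and Macris (2024). The last paper proves a resolvent trace relation for signals of bounded normalized norm. Lin and Pan (2024) obtain rates of convergence to an oracle in the related problem of covariance estimation. These results do not determine the worst-case regret, which is the subject of our main theorem.

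**Theorem 1.** *There are absolute constants $0<C_-<C_+$ and an orthogonally invariant scheme $\widehat G$, not depending on $r$, such that for all $1\le r\le m\le n$,*
$$C_-\sigma^2r^{2/3}m^{1/3}\le\inf_g\sup_{\operatorname{rank}A\le r}\operatorname{Reg}(g,A)\le\sup_{\operatorname{rank}A\le r}\operatorname{Reg}(\widehat G,A)\le C_+\sigma^2r^{2/3}m^{1/3}.$$

In the setting of Shabalin and Nobel, where $\sigma^2=1/n$, $m\asymp n$ and $r$ is fixed, the optimal regret has order $n^{-2/3}$. The bound is uniform over all signals, including those with repeated, critical or arbitrarily large singular values. With no restriction on the rank, the optimal regret has order $\sigma^2m$. The RMT scheme has worst-case regret at least $\sigma^2r(r+1)/2$, so it misses the optimal order when $r\gg m^{1/4}$. We make no attempt to optimize the constants.

### 1.2 Outline

Section 2 describes the joint law of the singular values and the oracle coefficients. Section 3 states the spectral estimates that we need. Section 4 constructs $\widehat G$, and Section 5 proves Theorem 1. The proofs of the spectral estimates are in the Appendix.

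By scaling we take $\sigma=1$. The symbol $\lesssim$ hides an absolute constant. We fix $p=2^{10}$ and a sufficiently large power of two $\Lambda$, an absolute constant chosen in the proof of Proposition 5.

## 2 Orthogonal Invariance and the Oracle Coefficients

Give the pairs $(u_j,v_j)$ independent random signs. By the Jacobian formula for the SVD, the joint density of $s$ and the singular vectors, relative to Lebesgue and Haar measures, is proportional to
$$e^{s\cdot c-H(s)},\qquad H(s)=\tfrac12|s|^2-\nu\sum_{j\le m}\log s_j-\sum_{i<j\le m}\log(s_i^2-s_j^2).\tag{1}$$
Put $t=\nabla H(s)$. This vector appears in the unbiased risk formula of Stein (1974); see also Candès et al. (2013).

We extend each vector in $\mathbb R^m$ to $2m$ coordinates by oddness, so that $s_{\bar k}=-s_k$ for $\bar k=2m+1-k$. Dot products use $m$ coordinates, while an unrestricted $\sum_k$ uses all $2m$. Thus
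$$t_k=s_k-\frac{\nu}{s_k}-\sum_{l\ne k,\bar k}\frac1{s_k-s_l}.$$

Let $\theta_1\ge\dots\ge\theta_{2m}$ be the decreasing rearrangement of $c$. Haar measure is invariant under signed permutations of $c$. Hence, given $\theta$, the pair $(s,c)$ has density proportional to (1), with $c$ ranging over the signed permutations of $(\theta_1,\dots,\theta_m)$. This parallels the compound decision problem of Robbins (1951). Put $b=\mathbb E[c\mid s,\theta]$. We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_{q,\theta}$ for its conditional version given $\theta$.

A function $\varphi(y)$, which may also depend on $s$, *generates* the vector field $\psi_j=\varphi(s_j)-\varphi(-s_j)$. Let $\varphi[y,y']$ denote its divided difference, equal to $\varphi'(y)$ on the diagonal.

**Proposition 2.**

*(a) We have $b_1\ge\dots\ge b_{2m}$. For $i<k$ and $y>0$,*
$$P(c_k-c_i>y\mid s,\theta)\le e^{-y(s_i-s_k)/2}.$$

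*(b) Let $\psi(s)$ be a locally Lipschitz field such that $\psi$, $\operatorname{div}\psi$ and $\psi_m/s_m$ are polynomially bounded. Then*
$$\mathbb E[\psi\cdot(t-c)-\operatorname{div}\psi\mid c]=0.$$

*(c) Let $\psi$ be generated by a bounded smooth function of $(y,s)$ whose derivatives of each order are bounded. Then*
$$\|\psi\cdot(t-c)\|_{2,\theta}\lesssim\big\|\mathcal E^{1/2}+\|D\psi\|_F+|\operatorname{div}\psi|\big\|_{2,\theta},$$
*where*
$$\mathcal E=\sum_k\varphi(s_k)^2+\sum_{k,l}\varphi[s_k,s_l]^2+\nu\sum_k\varphi[s_k,-s_k]^2 .$$

*Proof.* The reflection that exchanges $c_i$ and $c_k$, along with their mirror images, increases $s\cdot c$ by $(s_i-s_k)(c_k-c_i)$, or by half of this if $k=\bar i$. Pairing each $c$ with its reflection gives (a).

Part (b) is the divergence theorem. The density vanishes on the walls $s_j=s_{j+1}$, and $\psi_m$ vanishes on the wall $s_m=0$.

For (c), put $\mathcal D\psi=\psi\cdot(t-c)-\operatorname{div}\psi$. Its singular terms combine into divided differences, as in (2) below, so it is smooth up to the walls. Differentiation gives
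$$\psi\cdot\nabla(\mathcal D\psi)=\psi'(\nabla^2H)\psi+\operatorname{tr}[(D\psi)^2]+\mathcal D\big((\psi\cdot\nabla)\psi\big).$$
Applying (b) to $(\mathcal D\psi)\psi$ and to $(\psi\cdot\nabla)\psi$, we obtain
$$\mathbb E[(\mathcal D\psi)^2\mid c]=\mathbb E\big[\psi'(\nabla^2H)\psi+\operatorname{tr}[(D\psi)^2]\ \big|\ c\big].$$
Finally, $\psi'(\nabla^2H)\psi\lesssim\mathcal E$ by (1). ∎

Define the symmetric measure and the analytic function
$$\mu=\sum_k\delta_{s_k}+\nu\delta_0,\qquad f(z)=z+\int\frac{d\mu(y)}{y-z}\quad(\operatorname{Im}z>0).$$
Symmetrizing the double sum in $\psi\cdot t=\sum_k\varphi(s_k)t_k$ gives
$$\psi\cdot t=\mathcal T(\varphi)+\frac{\nu^2}2\varphi'(0)+\frac12\sum_k\big(\varphi'(s_k)+\varphi[s_k,-s_k]\big),\tag{2}$$
where $\mathcal T(\varphi)=\int y\varphi\,d\mu-\frac12\iint\varphi[y,y']\,d\mu\,d\mu$. For $\varphi_z(y)=1/(y-z)$,
$$\mathcal T(\varphi_z)=m+n+\tfrac12\big(f(z)^2-z^2\big).\tag{3}$$

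For $L\ge\Lambda$, let $\eta_k(L)$ be the unique positive solution of
$$\eta^2+\int\min\Big(1,\frac{\eta^2}{(y-s_k)^2}\Big)d\mu(y)=L,$$
and put $\lambda_k(L)=1/\eta_k(L)$. With $\eta=\eta_k(L)$ and $\lambda=\lambda_k(L)$ we have
$$\mu[s_k-\eta,s_k+\eta]<L,\qquad 1+\int\frac{d\mu(y)}{(|y-s_k|\vee\eta)^2}=L\lambda^2,\qquad \tfrac12L\lambda\le\operatorname{Im}f(s_k+i\eta)\le L\lambda.\tag{4}$$
In particular, $|s_l-s_k|>\eta$ when $|l-k|\ge L$. If each distance $|y-s_k|$ changes by at most $\varepsilon$, then so does $\eta$.

The next proposition says that the oracle coefficients are nearly in decreasing order.

**Proposition 3.** *For integers $L\ge\Lambda$, whenever the indices lie in $[1,2m]$,*
$$\|(c_j-\theta_{j-3L})_+\|_{2,\theta}\lesssim\max_{j-3L\le k\le j}\|\lambda_k(L)\|_{2,\theta},$$
$$\|(\theta_{j+3L}-c_j)_+\|_{2,\theta}\lesssim\max_{j\le k\le j+3L}\|\lambda_k(L)\|_{2,\theta}.$$

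*Proof.* Put $u=\theta_{j-3L}$ and $I=\{j-2L+1,\dots,j-L\}$, and suppose $c_j=u+2y>u$. Either at least $L/2$ indices $k\in I$ have $c_k\le u+y$, or at least $L/2$ have $c_k>u+y$. Fewer than $j-3L$ coordinates of $c$ exceed $u$. So in the second case at least $L/2$ indices $i\le j-3L$ have $c_i\le u$. In both cases
$$(c_j-u)_+^2\lesssim\frac1L\sum_{k\in I}(c_j-c_k)_+^2+\frac1{L^2}\sum_{k\in I}\sum_{i\le j-3L}(c_k-c_i)_+^2 .$$
By Proposition 2(a), $\mathbb E[(c_k-c_i)_+^2\mid s,\theta]\lesssim(s_i-s_k)^{-2}$ for $i<k$. Summing with (4) gives the first bound. The second follows by oddness. ∎

## 3 Local Spectral Estimates and Random Matrix Theory

The imaginary part of $f$ measures the local density of the singular values. Biane (1997) bounded the density of a free convolution with the semicircle law by means of a subordination function. Propositions 5 and 7 are modeled on that picture, but they hold in finite dimensions and conditionally on $\theta$. We avoid logarithmic losses by taking moments of loop equations such as (2), as Bourgade, Mody and Pain (2022) did for $\beta$-ensembles.

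The first result locates a single oracle coefficient. Put
$$X_j=\operatorname{Re}f\big(s_j+i\eta_j(\Lambda)\big).$$

**Proposition 4.** *For every $j$,*
$$\big\|\eta_j(\Lambda)\,(|c_j-X_j|+|\theta_j-X_j|)\big\|_{p,\theta}\lesssim1.$$

The second result compares small scales with large ones. Let $\zeta=\nu/s_m$ if $\nu\ge4p$, and $\zeta=0$ otherwise. Define
$$U_j(\ell)=\ell+\sum_k\frac{\ell}{(s_k-s_j)^2+\ell^2}+\frac{\zeta\ell}{|s_j|+\ell}.$$
Note that $U_j(\ell)\ge1/\ell$, and that $U_k(\ell)\asymp U_j(\ell)$ if $|s_k-s_j|\le\ell$. Directly from the definitions,
$$|f'(z)|\le\frac{\operatorname{Im}f(z)}{\operatorname{Im}z},\qquad \operatorname{Im}f(x+i\ell)\lesssim U_j(\ell)\quad\text{if }|x-s_j|\le\ell.\tag{5}$$

**Proposition 5.** *For every $j$, $L\ge\Lambda$ and $\ell>0$,*
$$\left\|\frac{f(s_j+i\eta_j(L))-\operatorname{Re}f(s_j+i\ell)}{U_j(\ell)+L/\ell}\right\|_{p,\theta}\lesssim1 .$$

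Here $j$, $L$ and $\ell$ may depend on $\theta$. By (4), Proposition 4 and Hölder's inequality,
$$\|\lambda_j(L)\|_{q,\theta}\lesssim\frac{\|U_j(\ell)\|_{2q,\theta}}L+\frac1\ell\qquad(1\le q\le p/2),\tag{6}$$
$$\left\|\frac{|c_j-\operatorname{Re}f(s_j+i\ell)|+|\theta_j-\operatorname{Re}f(s_j+i\ell)|}{U_j(\ell)}\right\|_{p/2,\theta}\lesssim1.\tag{7}$$

The third result uses the rank of the signal. The width and density of the $M$ largest singular values of the noise have orders
$$\delta_M=M^{2/3}m^{-1/6},\qquad\rho_M=M/\delta_M=M^{1/3}m^{1/6}.$$

**Proposition 6.** *For every $A$,*
$$\|\zeta\|_{2p}\lesssim\sqrt n,\qquad\Big\|\max_jU_j(\sqrt m)\Big\|_p\lesssim\sqrt m.\tag{8}$$
*There is an absolute $\varepsilon_0\in(0,1)$ such that, if $\operatorname{rank}A\le r$ and $M_0=2\Lambda r\le\varepsilon_0m$, then $\|\zeta/s_M\|_p\lesssim1$ for $M\le\varepsilon_0m$, and*
$$\Big\|\max_{j\le4M\wedge m}U_j(\delta_M)\Big\|_p\lesssim\rho_M\qquad(M_0\le M\le m),\tag{9}$$
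$$\|b_M\|_{3/2}+\|\theta_M\|_{3/2}\lesssim r\rho_M/M\qquad(4M_0\le M\le m).\tag{10}$$

The leading singular values may form clusters of any sizes at any locations. The last result divides them into cells and bounds the density in each.

**Proposition 7.** *Let $1\le N\le m$ and $N\le N'\le2m$ be integers that may depend on $\theta$. Put*
$$B=1+\zeta/s_N+\sum_{k>N'}(s_N-s_k)^{-2},\qquad K=\|B\|_{256,\theta},$$
*and suppose $K<\infty$. There are a partition of $\{1,\dots,N\}$ into intervals $Q$ and numbers $R_Q\ge\sqrt K$, all determined by $\theta$, such that $\theta$ varies by at most $2R_Q$ on $Q$, and*
$$\sum_QR_Q^2\lesssim KN',\qquad\|\lambda_j(L)\|_{4,\theta}\lesssim\frac{R_Q}L+\sqrt{\frac KL}\quad(j\in Q,\ L\ge\Lambda).$$

## 4 Proposed Reconstruction Method

By Proposition 2, smooth averages of $t$ estimate the same averages of $c$. By Proposition 3, averages on the two sides of $j$ approximately bracket $c_j$. We start from $X_j$, a local version of the formula of Troiani et al. (2022) and Pourkamali and Macris (2024), and pass it through such brackets at every scale. This is a threshold-free relative of the adaptive rules of Lepski (1990) and Goldenshluger and Nemirovski (1997).

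Fix a smooth nondecreasing function $\kappa$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $1\le a\le2m-3L$ define
$$\varphi_{a,L}(y)=\kappa\Big(\frac{s_a-y}{s_a-s_{a+L}}\Big)\,\kappa\Big(\frac{y-s_{a+3L}}{s_{a+2L}-s_{a+3L}}\Big),\qquad T_{a,L}=\frac{\sum_k\varphi_{a,L}(s_k)t_k}{\sum_k\varphi_{a,L}(s_k)}.$$
Call $L$ *admissible* for $j\le m$ if it is a power of two with $\Lambda\le L\le j/20$.

To compute $\hat c_j$, start with $\hat c_j=X_j$. For each admissible $L$, in increasing order, make the replacement
$$\hat c_j\leftarrow\operatorname{median}\big(\hat c_j,\ T_{j+3L,L},\ T_{j-6L,L}\big).$$
The proposed scheme is
$$\widehat G(Y)=\sum_{j=1}^m\hat c_ju_jv_j' .$$
For general $\sigma$ we use $\sigma\widehat G(Y/\sigma)$.

### 4.1 Error of a Single Coefficient

For admissible $L$ put
$$V_j(L)=\theta_{j-9L}-\theta_{j+9L},\qquad\omega_j(L)=\max_{k\le m,\ |k-j|\le9L}\|\lambda_k(L)\|_{4,\theta}.$$
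The restriction $k\le m$ does not change the maximum, because $\lambda_{\bar k}=\lambda_k$. Also put $V_j(1)=\|\lambda_j(\Lambda)\|_{4,\theta}$.

**Proposition 8.** *If $L$ is admissible for $j$, or $L=1$, then*
$$\|\hat c_j-c_j\|_{2,\theta}\lesssim V_j(L)+\sum_{\text{admissible }L'\ge L}\omega_j(L').$$

*Proof.* Let $L$ be admissible, let $a$ be $j+3L$ or $j-6L$, and let $\psi$ be generated by $\varphi_{a,L}$. By (4), the reciprocals of the two denominators in $\varphi_{a,L}$ are at most $\Gamma=\lambda_a(L)+\lambda_{a+3L}(L)$. Hence $D\psi$ has $O(L)$ nonzero entries, each $O(\Gamma)$.

Every nonzero term of $\mathcal E$ involves a point $s_k$ with $k\in[a,a+3L]$. For such $k$,
$$|\varphi_{a,L}[s_k,s_l]|\lesssim\Gamma\wedge|s_k-s_l|^{-1},\qquad|\varphi_{a,L}[s_k,-s_k]|\lesssim\Gamma\wedge|s_k|^{-1}.$$
Splitting the sums at distance $\eta_k(L)$ and using (4) gives
$$\mathcal E\lesssim L\sum_{k=a}^{a+3L}\big(\Gamma^2+\lambda_k(L)^2\big).$$
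Proposition 2(c) now yields $\|\psi\cdot(t-c)\|_{2,\theta}\lesssim L\omega_j(L)$. To meet its smoothness hypothesis, first multiply $\varphi_{a,L}$ by $\kappa(d/\varepsilon-1)$ for each denominator $d$. This preserves all the bounds, and Fatou's lemma applies as $\varepsilon\to0$.

The weights in $T_{a,L}$ are at most one and sum to at least $L$. Applying Proposition 3 to each coefficient in the two windows, we obtain $e_L\ge0$ with $\|e_L\|_{2,\theta}\lesssim\omega_j(L)$ and
$$\theta_{j+9L}-e_L\le T_{j+3L,L}\le\theta_j+e_L,\qquad\theta_j-e_L\le T_{j-6L,L}\le\theta_{j-9L}+e_L .$$

After step $L$ the estimate lies between the two averages, so its distance from $\theta_j$ is at most $V_j(L)+e_L$. Also, $x\wedge z\le\operatorname{median}(x,y,z)\le x\vee y$. Therefore a step $L'$ turns a distance $d$ from $\theta_j$ into a distance of at most $d\vee e_{L'}$.

For admissible $L$ it remains to bound $|c_j-\theta_j|$, which Proposition 3 does. For $L=1$, Proposition 4 bounds both $|X_j-\theta_j|$ and $|c_j-\theta_j|$. ∎

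## 5 Comparison with the Oracle

### 5.1 Upper Bound

The scale $L$ in Proposition 8 may be chosen as a function of $\theta$. The following deterministic lemma sums the resulting errors.

**Lemma 9.** *Let $\pi$ be a finite measure on $\mathbb Z$ and let $R>0$. Let $L(j)$ be the largest admissible $L$ with $\pi[j-9L,j+9L)\le R/L$, and put $L(j)=1$ if there is none. For every $J\subset\{1,\dots,m\}$,*
$$\sum_{j\in J}\frac{R^2}{L(j)^2}\lesssim R\,\pi(\mathbb Z)+R^2\sum_{j\in J}j^{-2}.$$

*Proof.* If no scale is admissible, or $L(j)$ is the largest admissible scale, then $L(j)\gtrsim j$. These indices give the second term.

For the other indices, the defining inequality fails at $L=\max(2L(j),\Lambda)$. One of the at most 19 dyadic intervals $I$ of length $L$ meeting $[j-9L,j+9L)$ then satisfies $|I|\pi(I)>R/19$. Call a dyadic interval of integers *heavy* if it satisfies this inequality. Each heavy interval arises from $O(|I|)$ indices, so these indices contribute $O(R^2\sum_{\text{heavy}}|I|^{-1})$.

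Every heavy interval contains a minimal one, and the minimal ones are disjoint. Summing over their ancestors,
$$\sum_{\text{heavy}}|I|^{-1}\le2\sum_{\text{minimal}}|I|^{-1}\le38\,\pi(\mathbb Z)/R.\qquad∎$$

**Summation over cells.** Suppose that an initial segment of $\{1,\dots,m\}$ is partitioned into cells $Q$. Suppose also that on each cell $\theta$ varies by $O(R_Q)$ and the last bound of Proposition 7 holds. Let $J$ be a set of indices in this segment for which all indices entering the $\omega_j(L)$ also lie in the segment. We claim that
$$\sum_{j\in J}\|\hat c_j-c_j\|_{2,\theta}^2\lesssim\sum_QR_Q^2+K|J|.\tag{11}$$

For $Q=[a,a']$, let $\pi$ have mass $\theta_i-\theta_{i+1}$ at each $i\in[a,a')$, and mass $2R_Q$ at both $a-1$ and $a'$. Choose $L(j)$ as in Lemma 9, with $R=R_Q$. If $j\in Q$ and $L(j)>1$, the two extra masses force $[j-9L(j),j+9L(j)]\subset Q$. So in every case $V_j(L(j))\lesssim R_Q/L(j)+\sqrt K$. Moreover,
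$$\omega_j(L')\lesssim\sqrt{K/L'}+\frac1{L'}\max\{R_{Q'}:\operatorname{dist}(j,Q')\le9L'\}.$$
Proposition 8 and the Cauchy–Schwarz inequality with the summable weights $L'^{-1/2}$ give
$$\|\hat c_j-c_j\|_{2,\theta}^2\lesssim\frac{R_Q^2}{L(j)^2}+K+\sum_{Q'\ne Q}\frac{R_{Q'}^2}{\operatorname{dist}(j,Q')^{3/2}}.$$
By Lemma 9, the first term sums over $j\in Q$ to $O(R_Q^2)$. The term belonging to $Q'$ sums over $j\notin Q'$ to $O(R_{Q'}^2)$. This proves (11).

**Large rank.** Suppose $64M_0>\varepsilon_0m$, where $M_0=2\Lambda r$. It suffices to bound the regret by $O(m)$.

Apply Proposition 7 with $N=\#\{j:\theta_j\ge10\sqrt m\}$ and $N'=2m$. If $N=0$, use no cells and put $B=K=1$. We check that $\|B\|_{256}\lesssim1$.

If $n>4m$, then $\zeta/s_N\le\zeta^2/\nu$ and (8) applies. If $n\le4m$, note that $|c_j-s_j|\le\|W\|_{op}$ for all $j$, and hence $|\theta_j-s_j|\le\|W\|_{op}$. Therefore
$$\zeta/s_N\le\zeta/\sqrt m+\zeta^2\,\mathbf 1\{\|W\|_{op}>5\sqrt m\}.$$
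The last event has probability at most $e^{-2m}$ by Gaussian concentration, and (8) applies again. Thus $\mathbb EK\lesssim1$.

Add the cell $\{N+1,\dots,m\}$, with $R=\|\max_jU_j(\sqrt m)\|_{8,\theta}\ge\sqrt m$. By (6) it has the required properties at all scales $L\le m$, and $\mathbb ER^2\lesssim m$ by (8). Taking expectations in (11) gives regret $O(m)$.

**Small rank.** Suppose $64M_0\le\varepsilon_0m$. For the indices $j\le16M_0$, apply Proposition 7 with $N=32M_0$ and $N'=2N$. By (4),
$$B\le\zeta/s_N+N\lambda_N(N)^2.$$
By (6) and (9), $\|\lambda_N(N)\|_{512}\lesssim1/\delta_N$. Hence $\mathbb EK\lesssim1+N/\delta_N^2\lesssim(m/r)^{1/3}$. By (11), these indices contribute $O(r^{2/3}m^{1/3})$.

Divide the remaining indices into blocks $J=(M,2M]\cap[1,m]$, where $M=16M_0\cdot2^h<m$ and $h\ge0$. Put
$$R=\rho_M+\Big\|\max_{k\le4M\wedge m}U_k(\delta_M)\Big\|_{8,\theta}.$$
For $j\in J$, (6) gives $\omega_j(L)\lesssim R/L$ and $V_j(1)\lesssim R$. All windows lie in $[M/2,3m/2]$, where $\theta$ varies by at most $2\theta_{M/2}$. Apply Proposition 8 and Lemma 9, with $\pi$ given by the decrements of $\theta$ on this range. This yields
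$$\sum_{j\in J}\|\hat c_j-c_j\|_{2,\theta}^2\lesssim R\,\theta_{M/2}+R^2/M .$$
By (9), (10) and Hölder's inequality, the expectation of the right side is $O(r\rho_M^2/M)=O(rm^{1/3}M^{-1/3})$. The sum over $h$ is geometric and is $O(r^{2/3}m^{1/3})$. This proves the upper bound in Theorem 1.

### 5.2 Lower Bound

Give $A$ an orthogonally invariant prior with finite moments, supported on matrices of rank at most $r$. The posterior mean is an invariant scheme. By the representation recalled in Section 1.1, it equals $\sum\beta_ju_jv_j'$, where $\beta_j=\mathbb E[c_j\mid Y]$. The posterior law of $c$ depends only on $s$, and $\beta_1\ge\dots\ge\beta_m\ge0$ by Proposition 2(a). As the posterior mean minimizes the Bayes risk, every scheme $g$ satisfies
$$\sup_{\operatorname{rank}A\le r}\operatorname{Reg}(g,A)\ge\sum_{j\le m}\mathbb E\operatorname{Var}(c_j\mid s).\tag{12}$$

We bound the right side by a Cramér–Rao argument on the orthogonal group. The calculation is a form of Bochner's identity.

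**Lemma 10.** *For $I\subset\{1,\dots,m\}$ put*
$$v=\sum_{j\in I}\operatorname{Var}(c_j\mid s),\qquad\alpha=\sum_{j<k;\ j,k\in I}\frac{\beta_j-\beta_k}{s_j-s_k}.$$
*Then $\alpha^2\le|I|\,v\,\big(\alpha+v+\sum_{j\in I}\beta_j^2\big)$.*

*Proof.* All indices lie in $I$, and all expectations are conditional on $Y$. Put $S_{jk}=(u_j'Av_k+u_k'Av_j)/2$. Let $\partial_{jk}$ be the derivative under a simultaneous rotation of rows $j,k$ and columns $j,k$ of the matrix $(u_i'Av_l)$. For $l\ne j,k$,
$$\partial_{jk}c_j=-\partial_{jk}c_k=2S_{jk},\qquad\partial_{jk}S_{jk}=c_k-c_j,\qquad\partial_{jk}S_{jl}=S_{kl}.$$
The prior is invariant under this rotation, and the log-likelihood has derivative $2(s_j-s_k)S_{jk}$. Integrating $S_{jk}F$ by parts, for a polynomial $F$, gives
$$\mathbb E\big[\{c_j-c_k-2(s_j-s_k)S_{jk}^2\}F\big]=\mathbb E[S_{jk}\,\partial_{jk}F].\tag{13}$$

Let $h_j$ be the sum over $k\ne j$ of the expression in braces. Taking $F=1$ gives $\mathbb Eh_j=0$ and $\alpha=\sum_{j\ne k}\mathbb ES_{jk}^2$. Taking $F=c_j$ gives $\sum_j\mathbb Eh_jc_j=2\alpha$.

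Next take $F=h_j$. We have
$$\partial_{jk}h_j=2|I|S_{jk}+4(s_j-s_k)(c_j-c_k)S_{jk}-4\sum_{l\ne j,k}(s_j-s_l)S_{jl}S_{kl}.$$
After multiplication by $S_{jk}$ and summation over $j\ne k$, the last term vanishes by antisymmetry in $j$ and $l$. The middle term is evaluated by (13) with $F=c_j-c_k$. The result is
$$\sum_j\mathbb Eh_j^2=(2|I|-8)\alpha+2\sum_{j\ne k}\mathbb E(c_j-c_k)^2\le4|I|\Big(\alpha+v+\sum_j\beta_j^2\Big).$$
The Cauchy–Schwarz inequality $4\alpha^2\le v\sum_j\mathbb Eh_j^2$ completes the proof. ∎

The lemma is applied to a signal just above the detection threshold. For fixed-rank deformations of the Gaussian unitary ensemble, the fluctuations of eigenvector overlaps in this critical regime were described by Bao and Wang (2022). We need only the following statement, which is proved in the Appendix.

**Proposition 11.** *There is an absolute integer $a\ge2$ with the following property. Let $m\ge a^2r$, and put $N=ar$, $j_1=\lceil r/4\rceil$ and $j_2=\lceil r/2\rceil$. Under some invariant prior on matrices of rank $r$, with probability at least $1/2$,*
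$$\beta_{j_1}\lesssim\rho_N,\qquad\beta_{j_2}-\beta_N\gtrsim\rho_N,\qquad s_{j_1}-s_{2N}\lesssim\delta_N .$$

Suppose $m\ge a^2r$, and take $I=\{j_1,\dots,2N\}$. On the event of Proposition 11, the pairs with $j\le j_2$ and $k\ge N$ give
$$\alpha\gtrsim rN\rho_N/\delta_N=r\rho_N^2 .$$
Also $\sum_I\beta_j^2\lesssim r\rho_N^2\lesssim\alpha$. Lemma 10 yields $\alpha^2\lesssim rv(\alpha+v)$, so
$$v\gtrsim\alpha/r\gtrsim\rho_N^2\asymp r^{2/3}m^{1/3}.$$
By (12), the lower bound follows in this case.

If $m<a^2r$, a lower bound of order $r$ suffices. Let $A$ be obtained, by independent Haar rotations on both sides, from a diagonal matrix whose nonzero entries are $a_j=(r+1-j)T+\xi_j$ for $j\le r$. Here the $\xi_j$ are independent standard normal variables.

Revealing the rotations can only reduce the right side of (12). Given $Y$ and the rotations, $a_j$ is normal with variance $1/2$. As $T\to\infty$, first-order perturbation theory shows that $s_j-a_j$ and $u_j'Wv_j$ converge to the same diagonal entry of the rotated noise. So $c_j-a_j\to0$ in probability. For large $T$, every estimate of $c_j$ therefore errs by at least $1/2$ with probability bounded below by an absolute constant. Summing over $j\le r$ completes the proof of Theorem 1. ∎

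### 5.3 The RMT Scheme

Let $A$ be diagonal, with its first $r$ entries equal to $T$ and the others zero, and let $T\to\infty$. For $j\le r$, both $s_j-T$ and $u_j'Wv_j$ converge to the $j$-th eigenvalue of the symmetric part of the leading $r\times r$ block of $W$. Thus $c_j-T\to0$, while $f_*(s_j)-s_j\to0$. That symmetric part has expected squared Frobenius norm $r(r+1)/2$. By Fatou's lemma, the worst-case regret of the RMT scheme with known $\sigma=1$ is at least $r(r+1)/2$.

## Appendix

### A.1 Proof of Proposition 4

Fix $\theta$, and write $\eta_j=\eta_j(\Lambda)$. The law (1) can be realized by drawing $x\in\mathbb R^m$ with density proportional to
$$e^{\theta\cdot x-|x|^2/2}\prod_a|x_a|^\nu\prod_{a<a'}|x_a^2-x_{a'}^2|.$$
If $|x_a|$ is the $j$-th largest absolute value, we say that $a$ has rank $j$, and set $s_j=|x_a|$ and $c_j=\theta_a\operatorname{sign}x_a$.

Fix $a$ and condition on the other coordinates. The density of $x_a$ is
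$$g(v)\propto e^{\theta_av-v^2/2}\prod_y|v-y|,$$
where $y$ runs, with multiplicity, over the atoms of $\mu$ other than $\pm v$. Let $\eta=\eta(v)$ and $X(v)$ be the values of $\eta_k$ and $X_k$ at the atom $v$. Then $\eta(v)$ is 2-Lipschitz, and $|c_j-X_j|=|\theta_a-X(v)|$ when $a$ has rank $j$.

Let $|h|\le\eta/4$ and $d=y-v$. If $|d|\ge\eta$, then
$$\log|1-h/d|=-\frac{hd}{d^2+\eta^2}+O(\eta^2/d^2).$$
Fewer than $\Lambda$ atoms have $|d|<\eta$. Each of them, and also the atom $-v$, contributes $O(1)$ to $hX(v)$. By (4),
$$\log\frac{g(v+h)}{g(v)}\ge(\theta_a-X(v))h-C+\sum_{|d|<\eta}\log\frac{|d-h|}\eta .$$
Average over $h$ with $\eta/8\le|h|\le\eta/4$ and with the sign of $\theta_a-X(v)$. Each logarithm in the sum has average at least $-C$. By Jensen's inequality,
$$g(v)\,e^{\eta|\theta_a-X(v)|/8}\lesssim\frac1\eta\int_{|v'-v|\le\eta/4}g(v')\,dv'.$$

In this integral $\eta(v')\asymp\eta(v)$, and the rank of $a$ changes by at most $\Lambda$. Integrating over those $v$ for which $a$ has rank $j$ gives
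$$\mathbb E\big[e^{\eta_j|c_j-X_j|/8}\,\mathbf 1\{\operatorname{rank}a=j\}\mid\theta\big]\lesssim P(|\operatorname{rank}a-j|\le\Lambda\mid\theta).$$
The probabilities on the right sum over $a$ to at most $2\Lambda+1$. Hence $\|\eta_j(c_j-X_j)\|_{p,\theta}\lesssim1$.

It remains to compare $c_j$ and $\theta_j$. Since $\min_{i\le j}c_i\le\theta_j\le\max_{i\ge j}c_i$,
$$|\theta_j-c_j|^p\le\sum_{i<j}(c_j-c_i)_+^p+\sum_{i>j}(c_i-c_j)_+^p .$$
Multiply by $\eta_j^p$. The terms with $|s_i-s_j|>\eta_j/4$ have bounded total expectation, by Proposition 2(a) and (4). For the other terms, $|i-j|<\Lambda$ and $\eta_i\asymp\eta_j$, and (4) and (5) give $|X_i-X_j|\lesssim1/\eta_j$. These terms are controlled by the bound just proved for $c_i-X_i$ and $c_j-X_j$. ∎

### A.2 Proof of Proposition 5

Constants in this proof do not depend on $\Lambda$. By symmetry we take $j\le m$. Put $x=s_j$, $\eta=\eta_j(L)$, $z_1=x+i\eta$ and $z_2=x+i\ell$. Write $f(z_a)=P_a+iQ_a$ with $P_a,Q_a$ real, and set
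$$\Delta=P_1-P_2,\qquad S=(Q_1^2+\Delta^2)^{1/2},\qquad\bar U=U_j(\ell)+L/\ell .$$
We must bound $S/\bar U$. By (4), $1/\eta\le2S/L$. Define
$$w(y)=|y-z_1|^{-2}-|y-z_2|^{-2},\qquad w_0=\int w\,d\mu=Q_1/\eta-Q_2/\ell .$$

*Step 1: reduction.* Suppose $\ell<2\eta$. Then $v\operatorname{Im}f(x+iv)\le4L$ for $v$ between $\eta$ and $\ell$, and integrating (5) gives $S\lesssim L/\ell$.

Suppose instead that $\ell\ge2\eta$ and $w_0<Q_1/(2\eta)$. Then $Q_1/\eta<2Q_2/\ell$. As $\operatorname{Im}f(x+iv)/v$ decreases in $v$, (5) gives $S\le3Q_2$.

Hence, for a large constant $C_1$, on the set $\Omega=\{S>C_1\bar U\}$ we have
$$\ell\ge2\eta,\qquad w_0\ge L/(4\eta^2).$$
Steps 2 and 3 take place on $\Omega$.

*Step 2: a monotone test field.* We have $\int(y-x)w\,d\mu=\Delta$. Put $u=\Delta/w_0$, and let $\psi$ be generated by
$$\varphi(y)=(y-x-u)w(y)=\operatorname{Re}\big[(1+iu/\eta)\varphi_{z_1}(y)-(1+iu/\ell)\varphi_{z_2}(y)\big].$$
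The map $s_k\mapsto b_k$, $0\mapsto0$ is nondecreasing. Its covariance with $y$ under $w\,d\mu/w_0$ is therefore nonnegative, which says that
$$\psi\cdot b\ge0.\tag{14}$$

From (3),
$$\mathcal T\big((y-x)w\big)=\tfrac12\big(P_1^2-P_2^2-Q_1^2+Q_2^2+\eta^2-\ell^2\big),\qquad\mathcal T(w)=P_1w_0+\Delta Q_2/\ell .$$
Consequently
$$\mathcal T(\varphi)=\tfrac12\big(Q_2^2-S^2+\eta^2-\ell^2\big)-\frac{\Delta^2Q_2}{\ell w_0}\le\tfrac12(Q_2^2-S^2).$$

Put $q=S\eta/L\ge1/2$. Then $|u|\le4q\eta$, and
$$|\varphi(y)|\lesssim\frac q{|y-z_1|},\qquad|\varphi[y,y']|\lesssim\frac q{|y-z_1||y'-z_1|}.$$
The last sum in (2) is thus $O(qL/\eta^2)=O(S^2/L)$.

By the symmetry of $\mu$, the weighted mean $x+u$ is nonnegative. Also $w'(0)\ge0$. Hence
$$\varphi'(0)\le w(0)\le\min\Big(\frac1{\eta^2},\ \frac{\ell^2}{x^2(x^2+\ell^2)}\Big).$$
It follows that $\nu^2\varphi'(0)\le CS^2/L^2$ if $\nu<4p$, and $\nu^2\varphi'(0)\le C\bar U^2$ otherwise. Equation (2) now gives
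$$\psi\cdot t\le-\tfrac12S^2+C\bar U^2+CS^2/L.\tag{15}$$

*Step 3: derivatives.* Measure gradients in $s$ by their $\ell^1$ norm. The gradients of $x$ and $\eta$ are $O(1)$. By (4), those of $f(z_1)$ and $f(z_2)$ are $O(L/\eta^2)$, and that of $w_0$ is $O(L/\eta^3)$. So the gradient of $u$ is $O(q)$.

The partial derivatives of $\varphi(y)$ in $x$ and $\eta$ are $O(q/\eta^2)$, and that in $u$ is $O(1/\eta^2)$. Moreover,
$$\sum_k|\varphi'(s_k)|\lesssim qL/\eta^2,\qquad\max_i|\psi_i|\lesssim q/\eta,\qquad|\psi_m|/s_m\lesssim q/\eta^2.$$
Therefore
$$|\operatorname{div}\psi|\lesssim S^2/L,\qquad|\psi\cdot\nabla\log S|+|\psi\cdot\nabla\log\bar U|\lesssim q/\eta^2\lesssim S^2/L^2.\tag{16}$$

*Step 4: moments.* Fix $T>2C_1$. Let $h(v)$ vanish for $v\le C_1$, equal $(v\wedge T)^p$ for $v\ge2C_1$, and be linear in between. Then $vh'(v)\le ph(v)+C$.

The field $h(S/\bar U)S^{-2}\psi$, extended by zero outside $\Omega$, is locally Lipschitz. By Step 3 and $\eta^2\le L$, it satisfies the hypotheses of Proposition 2(b). Combining that identity with (14)–(16), and writing $h$ for $h(S/\bar U)$, we obtain
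$$0\le\Big(-\frac12+\frac C{C_1^2}+\frac CL\Big)\mathbb E[h\mid\theta]+\frac{C'}{L^2}.$$
Here $C$ does not depend on $C_1$, and neither constant depends on $T$. Choose $C_1$ and $\Lambda$ so that the bracket is at most $-1/4$ for $L\ge\Lambda$. Then $\mathbb E[h\mid\theta]\lesssim1$. Letting $T\to\infty$ completes the proof. ∎

### A.3 Singular Values of the Noise

A superscript $0$ denotes a quantity computed from $W$ instead of $Y$. We use three known results.

**Theorem A** (Chen and Dongarra, 2005, proof of Lemma 4.1). *For $y>0$,*
$$P(s_m^0\le y)\le\big(ey\sqrt n/(\nu+1)\big)^{\nu+1}.$$

They assume $m\ge2$. For $m=1$ the bound follows directly from the chi density.

**Theorem B** (Ledoux and Rider, 2010, Theorem 2). *For $0<\varepsilon\le1$,*
$$P\big((s_1^0)^2\ge s_+^2(1+\varepsilon)\big)\le C\exp\big\{-\sqrt{mn}\,\varepsilon^{3/2}\big(\varepsilon^{-1/2}\wedge(n/m)^{1/4}\big)/C\big\}.$$

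**Theorem C** (Dumitriu and Edelman, 2002). *The singular values of $W$ have the law of those of an $m\times m$ bidiagonal matrix $Z$ with independent entries, with diagonal $\chi_n,\dots,\chi_{n-m+1}$ and subdiagonal $\chi_{m-1},\dots,\chi_1$.*

**Lemma 12.** *Let $\varepsilon_0$ be a sufficiently small absolute constant and let $1\le M\le\varepsilon_0m$. For each fixed $q$, with constants depending on $q$,*
$$\Big\|\max_{k\le5M}|s_k^0-s_+|\Big\|_q\lesssim\delta_M,\qquad\|\sqrt n/s_{5M}^0\|_{2p}\lesssim1.\tag{17}$$
*For every $z$ with $v=\operatorname{Im}z>0$,*
$$\|f^0(z)\|_q+v\,\|f^0(z)^2-f_*(z)^2\|_q\lesssim|f_*(z)|+1/v.\tag{18}$$

*Proof.* Use Theorem B for $y\le\sqrt m/3$, and the Gaussian bound $P(s_1^0>s_++y)\le e^{-y^2/2}$ for larger $y$. Together they give $P(s_1^0>s_++y)\le C\exp(-m^{1/4}y^{3/2}/C)$. This controls the upper deviation in (17).

For the lower deviation we use test vectors, as Ledoux and Rider do. Put $k=5M$ and $h=\lceil(m/k)^{1/3}\rceil$, so that $k(h+1)\le m/2$. Place $k$ unit vectors $x$, each proportional to $(\sin\frac{\pi i}{h+1})_{i\le h}$, on nonadjacent blocks among the first $k(h+1)$ coordinates. The quadratic form of $Z$ is diagonal on their span, so the $k$-th singular value of $Z$ is at least $\min_xx'Zx$.

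We have $\sum x_ix_{i+1}=\cos\frac\pi{h+1}$ and $\mathbb E\chi_d\ge\sqrt{d-1}$. Hence
$$\mathbb E\,x'Zx\ge s_+-C\big(kh/\sqrt m+\sqrt m/h^2\big)\ge s_+-C\delta_M .$$
Each $x'Zx$ is sub-Gaussian about its mean, with variance proxy $O(1/h)$. The largest of the $k$ deviations has $L^q$ norm $O(\sqrt{\log k/h})=O(\delta_M)$. This proves the first part of (17). The second is Theorem A applied to the first $5M$ rows of $W$.

For (18), let $F=f^0(z)^2-f_*(z)^2$, and let $\psi$ be generated by $\varphi_z$. By (2) and (3),
$$\psi\cdot t^0-\operatorname{div}\psi=F/2+O(|f^0|/v),\qquad|\psi\cdot\nabla F|+|\psi\cdot\nabla\bar F|\lesssim|f^0|^2/v^2 .$$
Apply Proposition 2(b), with $c=0$, to $\bar F|F|^{2q-2}\psi$ for an integer $q\ge1$. This gives
$$\mathbb E|F|^{2q}\lesssim\mathbb E\big[|F|^{2q-1}|f^0|/v+|F|^{2q-2}|f^0|^2/v^2\big].$$
Thus $\|F\|_{2q}\lesssim\|f^0\|_{2q}/v$. Since $\|f^0\|_{4q}^2\le|f_*|^2+\|F\|_{2q}$, both bounds in (18) follow. ∎

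### A.4 Proof of Proposition 6

For $A=0$ the density of $s$ is multivariate totally positive of order two, because each factor $(s_i^2-s_j^2)_+$ is. Under such a density, increasing functions are positively correlated (Karlin and Rinott, 1980). For general $A$, the likelihood ratio of $s$ is increasing, since its logarithmic derivatives are $\mathbb E[c_j\mid s]\ge0$. So the negative moments of $s_m$ are at most those of $s_m^0$. Theorem A gives $\|\zeta\|_{2p}\lesssim\sqrt n$.

The first two terms of $U_j(\sqrt m)$ sum to at most $3\sqrt m$. Bound the third by $\zeta$ if $n\le4m$, and by $\sqrt m\,\zeta^2/\nu$ if $n>4m$. This proves (8).

Now let $M_0\le M\le\varepsilon_0m$. Write $\delta=\delta_M$, $\rho=\rho_M$ and $z=s_++i\delta$. The factorization
$$z^2f_*(z)^2=(z^2-s_+^2)\big(z^2-(\sqrt n-\sqrt m)^2\big)$$
gives $|f_*(z)|^2\asymp\delta\sqrt m=\rho^2$. By Weyl's inequalities, the counting functions of $\mu$ and $\mu^0$ differ by at most $r$. Integration by parts gives
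$$|f(z')-f^0(z')|\le\pi r/\operatorname{Im}z'\qquad(\operatorname{Im}z'>0).\tag{19}$$
With (18), this yields, for each fixed $q$,
$$\|f(z)\|_q\lesssim\rho,\qquad\|f(z)^2-f_*(z)^2\|_q\lesssim r\rho/\delta.\tag{20}$$

Put $\xi=1+\max_{r<k\le4M}|s_k-s_+|/\delta$. By Weyl's inequalities and (17), each fixed moment of $\xi$ is bounded and $\|\sqrt n/s_{4M}\|_{2p}\lesssim1$. In particular $\|\zeta/s_{4M}\|_p\lesssim1$, which gives the assertion about $\zeta/s_M$.

For $j\le4M$, split the sum in $U_j(\delta)$ at $k=4M$ to get
$$U_j(\delta)\lesssim\delta+M/\delta+\xi^2\operatorname{Im}f(z)+\delta\zeta/s_{4M}.$$
Since $\delta\le\rho$, this proves (9) for $M\le\varepsilon_0m$. For larger $M$ we have $\delta_M\asymp\rho_M\asymp\sqrt m$, and (8) applies.

Next let $\psi$ be generated by $\operatorname{Im}\varphi_z$. By (2), (3) and (20), $\|\psi\cdot t\|_2\lesssim r\rho/\delta$. Each of the three terms in Proposition 2(c) is $O(\operatorname{Im}f(z)/\delta)$. Hence
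$$\|\psi\cdot b\|_2\le\|\psi\cdot c\|_2\lesssim r\rho/\delta .$$
For $i\le m$, both $\psi_i$ and $b_i$ are nonnegative. For $M/2<i\le M$ we have $b_i\ge b_M$ and
$$\psi_i=\frac{4\delta s_is_+}{|s_i-z|^2|s_i+z|^2}\gtrsim\frac{s_{4M}}{\sqrt n\,\xi^4\delta}.$$
Hölder's inequality gives $\|b_M\|_{3/2}\lesssim r\rho/M$.

Proposition 3 with $j=L=M$, together with (6) and (9), gives $\|(\theta_{4M}-c_M)_+\|_2\lesssim\rho/M$. Since
$$0\le\theta_{4M}\le b_M+\mathbb E[(\theta_{4M}-c_M)_+\mid s,\theta],$$
we get $\|\theta_{4M}\|_{3/2}\lesssim r\rho/M$. For the full range in (10), apply these bounds at $\min(\lfloor M/4\rfloor,\lfloor\varepsilon_0m\rfloor)$ and use the monotonicity of $b$ and $\theta$. ∎

### A.5 Proof of Proposition 7

Fix $\theta$. For an interval $J\subset\mathbb R$ let $\mathcal N(J)=\#\{k\le N':\theta_k\in J\}$, and put $\mathcal N_j(y)=\mathcal N[\theta_j-y,\theta_j+y]$. For $j\le N$, let $R_j$ be the smallest $R\in2^{\mathbb Z}$ such that
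$$K\mathcal N_j(y)\le R^{1/2}y^{3/2}\qquad\text{for all }y\ge R.\tag{21}$$
Taking $y=R_j$ shows that $R_j^2\ge K$.

*Step 1: the cells.* Repeatedly choose an unassigned index $j\le N$ with the largest $R_j$, and call it a center. Its cell $Q$ consists of the unassigned $k\le N$ with $|\theta_k-\theta_j|\le R_j$, and we put $R_Q=R_j$.

The ranges of $\theta$ removed earlier are at least as long as the current one, so $Q$ is an interval. We have $R_k\le R_Q$ for $k\in Q$. The intervals $[\theta_j-R_j/2,\theta_j+R_j/2]$ around the centers are disjoint.

*Step 2: the sum of squares.* Let $\mathcal J$ be the family of dyadic intervals $J\subset\mathbb R$ with $\mathcal N(J)\ge1$ such that $K\mathcal N(J')\le4|J'|^2$ for every dyadic $J'\supset J$. Their lengths are bounded below. Put $e(J)=(K\mathcal N(J)/|J|)^2$. The two halves of $J$ satisfy
$$e(J)\le e(J_1)+e(J_2)-e(J).$$

Sum this over the members of $\mathcal J$ up to any given length. By telescoping, the sum is at most the sum of $e$ over those halves that are not in $\mathcal J$. These halves are disjoint, and each satisfies $e(J)\le16K\mathcal N(J)$. Hence
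$$\sum_{J\in\mathcal J}e(J)\le16KN'.$$

Let $j$ be a center. By the minimality of $R_j$, there is $y\ge R_j/2$ with $K\mathcal N_j(y)>(R_j/2)^{1/2}y^{3/2}$. Assign to $j$ a dyadic interval $J$ that meets $[\theta_j-y,\theta_j+y]$ and satisfies $y\le|J|<2y$ and $\mathcal N(J)\ge\mathcal N_j(y)/3$. Then $R_j\lesssim e(J)/|J|$. Applying (21) at radius $2|J'|$ shows that $J\in\mathcal J$.

By the disjointness in Step 1, the centers assigned to a given $J$ satisfy $\sum R_j\lesssim|J|$. They therefore satisfy $\sum R_j^2\lesssim e(J)$. This proves $\sum_QR_Q^2\lesssim KN'$.

*Step 3: the density.* Fix $j\le N$, and put $R=R_j$, $\ell_0=R/K$ and
$$\Theta(\ell)=\sum_{k\le N'}\frac1{(s_k-s_j)^2+\ell^2}.$$
Then $U_j(\ell)\le\ell(B+\Theta(\ell))$. We show that $\|\Theta(\ell_0)\|_{8,\theta}\lesssim K$.

For $h\ge0$, let $E_h$ be the event $\Theta(2^{h+1}\ell_0)\le K<\Theta(2^h\ell_0)$. On $E_h$ we have $\Theta(2^h\ell_0)\le4K$ and $\Theta(\ell_0)\le4^{h+1}K$. Put $a_0=\lceil8h/7\rceil$ and $\ell_a=2^{7a/8}\ell_0$.

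Suppose that, for every integer $a\ge a_0$, all $k\le N'$ with $|\theta_k-\theta_j|>2^aR$ satisfy $|s_k-s_j|\ge\ell_a$. By (21), $\mathcal N_j(2^aR)\le2^{3a/2}K\ell_0^2$. Hence
$$\Theta(2^h\ell_0)\lesssim K\Big(2^{3a_0/2-2h}+\sum_{a\ge a_0}2^{-a/4}\Big)\lesssim K2^{-2h/7}.$$
Once $h$ exceeds an absolute constant, this is impossible on $E_h$.

For such $h$, the event $E_h$ therefore implies that $|\theta_k-\theta_j|>2^aR$ and $|s_k-s_j|<\ell_a$ for some $a\ge a_0$ and some $k\le N'$. By monotonicity, we may take $k$ to be the nearest index on its side of $j$ with the first property. For each $a$ this leaves at most two candidates, both determined by $\theta$.

Apply (7) at $j$ and $k$ with scale $\ell_a$, and use (5). We obtain a variable $Z_a$ with $\|Z_a\|_{256,\theta}\lesssim1$ such that, in the situation just described,
$$2^aR\le Z_aU_j(\ell_a)\le Z_a2^{7a/8}R\,(B/K+4).$$
By Markov's inequality with exponent 128, the inequality between the outer terms has conditional probability $O(2^{-16a})$. Thus $P(E_h\mid\theta)\lesssim2^{-128h/7}$. As $128/7>16$, the eighth moment bound follows.

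Finally, apply (6) with $q=4$ and $\ell=\max(\ell_0,\sqrt{L/K})$. Since $\Theta$ is decreasing,
$$\|\lambda_j(L)\|_{4,\theta}\lesssim K\ell/L+1/\ell\lesssim R_j/L+\sqrt{K/L}.\qquad∎$$

### A.6 Proof of Proposition 11

Let $A=\sqrt\tau\,OG$, where $O$ is a uniformly distributed $m\times r$ orthonormal frame and $G$ is an independent $r\times n$ standard Gaussian matrix. This prior is orthogonally invariant. The number $\tau>0$ is chosen below.

Write $\delta=\delta_N$ and $\rho=\rho_N$. The symbols $o_P$ and $O_P$ refer to $a\to\infty$, uniformly over $n\ge m\ge a^2r$. In this limit both $N/r$ and $m/N$ tend to infinity.

*Step 1: the posterior mean.* Put $\ell=\delta_{M_0}=o(\delta)$. Apply (7), (9) and (10) for each fixed $A$, and take conditional expectations given $s$. This gives
$$\beta_j=\operatorname{Re}f(s_j+i\ell)+o_P(\rho)\quad(j=j_1,j_2),\qquad\beta_N=o_P(\rho).\tag{22}$$
These statements concern only the law of $s$. We may therefore replace $Y$ by $(I+\tau OO')^{1/2}W$, which has the same law. This matrix is again a rank-$r$ perturbation of $W$, so Weyl's inequalities and (19) apply to it.

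*Step 2: the noise.* Put $y_1=s_++\delta$ and $y_2=s_++2\delta$. By (17) with $M=1$, we have $s_1^0\le s_++\delta/2$ with probability tending to one. On that event, (18) gives, uniformly for $y\in[y_1,y_2]$,
$$1+\int\frac{d\mu^0(x)}{(x-y)^2}\lesssim\frac{\operatorname{Im}f^0(s_++i\delta)}\delta=O_P(\rho/\delta).\tag{23}$$

For $k=1,2$ let $z=y_k+iv$, where $v=\delta N^{-1/4}$. Then $|f_*(z)|\asymp\rho$, and
$$\operatorname{Im}\big(f_*(z)^2\big)=2y_kv(1-\nu^2/|z|^4)\gtrsim v\sqrt m .$$
Hence $\operatorname{Im}f_*(z)\gtrsim\rho v/\delta$. Since $\operatorname{Im}f^0(z)>0$, dividing (18) by $|f^0+f_*|$ gives $f^0(z)-f_*(z)=O_P(\delta/v^2)=o_P(\rho)$. Moving to the real axis with (23), we obtain
$$f^0(y_k)=f_*(y_k)+o_P(\rho),\qquad f_*(y_k)\asymp\rho.\tag{24}$$

*Step 3: the outliers.* For $y>s_1^0$ let $\Phi(y)=WW'(y^2-WW')^{-1}$. We have $Y'Y=W'W+\tau W'OO'W$. By a Schur complement, the number of singular values of $Y$ above $y$ equals the number of eigenvalues of $O'\Phi(y)O$ above $1/\tau$.

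Direct calculation gives $2\operatorname{tr}\Phi(y)=y^2-m-n-yf^0(y)$. By (24),
$$\operatorname{tr}\Phi(y_k)=\gamma_k+o_P(\sqrt n\rho),$$
where
$$\gamma_k=\sqrt{mn}\Big(w_k-\sqrt{w_k^2-1}\Big)>0,\qquad w_k=\frac{y_k^2-m-n}{2\sqrt{mn}}.$$
Here $w_2-1\sim2(w_1-1)\asymp\delta/\sqrt m\to0$, so $\gamma_1-\gamma_2\asymp\sqrt n\rho$. Choose $\tau=2m/(\gamma_1+\gamma_2)$.

The fourth moments of a Haar frame give
$$\mathbb E\Big[\frac1r\Big\|O'\Phi O-\frac{\operatorname{tr}\Phi}mI\Big\|_F^2\ \Big|\ W\Big]\lesssim\frac{r\operatorname{tr}\Phi^2}{m^2}.$$
By (23), $\operatorname{tr}\Phi(y_k)^2=O_P(n\rho/\delta)=O_P(n\rho^2/N)$. As $r/N\to0$, the right side is $o_P((\gamma_1-\gamma_2)^2/m^2)$.

Thus, with probability tending to one, fewer than $r/4$ eigenvalues of $O'\Phi(y_k)O$ differ from $\gamma_k/m$ by more than $(\gamma_1-\gamma_2)/(4m)$. Then more than $3r/4$ singular values of $Y$ exceed $y_1$, and fewer than $r/4$ exceed $y_2$. Therefore
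$$y_1<s_{j_2}\le s_{j_1}\le y_2 .$$

*Step 4: conclusion.* By (19), (22) and (23), $\beta_j=f^0(s_j)+o_P(\rho)$ for $j=j_1,j_2$. The function $f^0$ increases on $[y_1,y_2]$. So (22) and (24) give $\beta_{j_1}\lesssim\rho$ and $\beta_{j_2}-\beta_N\gtrsim\rho$, with probability tending to one.

Weyl's inequalities and (17) give $s_{2N}\ge s_+-C\delta$ with probability at least $3/4$. Fixing a sufficiently large $a$ completes the proof. ∎
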